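# How many populations can diploid multi-allelic loci identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based clustering of genotypes describes a sample as a mixture of $K$ populations, each in Hardy–Weinberg and linkage equilibrium. By counting parameters, Toussile and Gassiat obtained an upper bound $K(S)$ on the number of populations that a set $S$ of loci can identify. They used it to delimit the models compared by the BIC.

We prove that this bound is the true threshold. With four or more loci, whatever their numbers of alleles, the model is generically identifiable for every $K<K(S)$. The same holds with three loci, apart from at most one value of $K$ when two of them are biallelic. We also determine the dimension of every model with at least three loci: it is the expected one, with exactly three exceptions. This classifies the defective Segre–Veronese varieties of multidegree $(2,\dots,2)$ with at least three factors.

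*Keywords:* Model-Based Clustering, Identifiability, Hardy–Weinberg Equilibrium, Secant Varieties, BIC

## 1. Introduction

A clustering of genotypes can be interpreted only if the distribution of the data determines the populations. *Toussile and Gassiat* (2008) [17] proved that the Bayesian Information Criterion (BIC) consistently selects the number $K$ of populations and the set $S$ of clustering loci. On identifiability they had a necessary condition, $K\le K(S)$, and quoted a sufficient condition of *Allman et al.* (2009) [5]. The two are far apart: for ten biallelic loci they allow $5368$ and $84$ populations respectively.

Closing this gap is a problem about secant varieties of Segre–Veronese varieties, in which diploidy makes every degree equal to two. *Abo et al.* (2024) [2] and *Ballico* (2024) [7] found the dimensions of these varieties when all degrees are at least three. The result of [7] needs this only for the two largest factors. Degree two is left open in [2], and it has exceptions, found by *Catalisano et al.* (2005) [10].

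In the diploid case the dimensions were known for biallelic loci, by *Laface and Postinghel* (2013) [14], and for loci with at most three alleles, by *Ballico et al.* (2023) [8]. For arbitrary loci, *Blomenhofer and Casarotti* (2023) [9] found them outside a window around $K(S)$ whose width grows with the number of alleles. *Massarenti and Mella* (2022) [15] deduce identifiability with $K$ populations from the dimension with $K+1$ populations. This loses the last value of $K$ when $K(S)$ is not an integer, even for biallelic loci.

In this article we find the dimension for all numbers of alleles and all $K$ (Theorem 3.1), and we prove identifiability up to the last value (Theorem 3.2). The proof adds one allele at a time by the differential Horace method of *Alexander and Hirschowitz* [4], as in [1, 2, 7, 8]. It also uses splitting [3], tropical degeneration [13], and the contact loci and Hessians of [11, 12, 16]. Degree two requires two further steps. The first transfers the relations between singular points of one quadric to another quadric (Lemma 2.4). The second excludes curves of singular points (Proposition 2.1(iii)). No computer calculation is used.

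Section 2 gives the model and the tools, and Section 3 proves the two theorems. Section 4 draws the consequence for estimation, and Section 5 gives numerical values.

## 2. Model and methods

### 2.1. Notations

Locus $l$ has $A_l\ge2$ alleles. In the model $\mathcal M_{(K,S)}$ of [17], a genotype $x=(\{x_1^l,x_2^l\})_{l\in S}$ has probability
$$\sum_{k=1}^K\pi_k\prod_{l\in S}\big(2-\mathbb 1_{[x_1^l=x_2^l]}\big)\,\alpha_{k,l,x_1^l}\,\alpha_{k,l,x_2^l}.$$
The loci outside $S$ are independent of these, and their allele frequencies can be read from the marginals. We therefore discard them. We write $S=\{1,\dots,L\}$ with $A_1\le\dots\le A_L$, and call $(A_1,\dots,A_L)$ the *format*. Let
$$T_A=\frac{A(A+1)}2,\qquad N=\prod_l T_{A_l},\qquad D=1+\sum_l(A_l-1),\qquad K(S)=\frac ND .$$
There are $N$ genotypes and $KD-1$ free parameters. The model is *generically identifiable* if, for $\theta=(\pi,\alpha)$ outside a proper algebraic subset, every parameter with the same distribution is a relabelling of $\theta$.

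### 2.2. Singular forms

Let $X=\prod_l\mathbb P^{A_l-1}$ over $\mathbb C$. We denote $X$ by its format. A *form* on $X$ is a polynomial homogeneous of degree two in each factor. We also use auxiliary factors $\mathbb P^{B-1}_{\rm lin}$, in which forms have degree one. A *node* is a singular point at which the Hessian, in affine coordinates, is nondegenerate.

**Definition 2.1.** Let $Y$ be such a product, of dimension $m$, whose forms make up a space of dimension $M$. Let $h_Y(k)$ be the dimension of the space of forms singular at $k$ general points. We call $Y$ *$k$-independent* if $h_Y(k)=M-k(m+1)$. We call it *$k$-nodal* if, in addition, one of these forms has a node at one of the points.

The pairs (independent configuration, form singular on it) make up an irreducible vector bundle $\mathcal I$, on which permutations act. In the nodal case a general form therefore has nodes at all $k$ points. Both properties pass to smaller $k$.

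We use semicontinuity throughout. The dimension of the solutions of a linear system can only increase under specialization. If the special equations are independent, their solutions deform.

The expectation of a function of the genotype is $\sum_k\pi_kF(\alpha_k)$, and this identifies functions with forms $F$ on $X$. Differentiating in $(\pi,\alpha)$ gives Terracini's formula
$$\dim\mathcal M_{(K,S)}=N-1-h_X(K).\tag{1}$$
It holds for the real model because positive parameters are Zariski dense.

We quote four results. In (R3) and (R4), $X$ is embedded by its forms.

- **(R1)** (Trisecant lemma, see [11].) The span of $k$ general points of an irreducible nondegenerate variety of codimension at least $k$ contains no other point of it.
- **(R2)** (Castelnuovo, see [6, Ch. III].) An irreducible curve of degree $d$ spanning $\mathbb P^{e-1}$ imposes at least $e+\min(d,2e-3)$ conditions on quadrics.
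- **(R3)** ([9, Lemma 3.2], after Ådlandsvik.) Put $\delta_k=h_X(k-1)-h_X(k)$. This sequence is nonincreasing, and $0<\delta_k<D$ implies $\delta_{k+1}<\delta_k$.
- **(R4)** ([15, Theorem 1.5].) If $X$ is $(K+1)$-independent, the model with $K$ populations is generically identifiable.

**Lemma 2.1.** *If $X$ is $K$-nodal, the model is generically identifiable.*

**Proof of Lemma 2.1.** Allow complex parameters and unnormalized weights. The parameterization is generically finite. So if $\theta=(\pi,x)$ is general, any $\theta'=(\pi',x')$ with the same image is general too, and the map is a local isomorphism onto its image at both points.

Vary $\pi$ with $x$ fixed, and follow $x'(\pi)$. The forms singular at $x$ and those singular at $x'(\pi)$ coincide, since both constitute the conormal space of the image. One of them has nodes at $x'$, and nodes are isolated. Hence $x'(\pi)$ is constant, and $x$ and $x'$ have the same span. By (R1) they are the same set, and then the weights agree. ∎

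**Lemma 2.2.** *Consider a linear map from a vector space $E$ to the forms on an irreducible variety $Z$, with kernel $E_Z$. Vanishing at $n$ general points of $Z$ defines a subspace of dimension $\max(\dim E-n,\dim E_Z)$. If $\dim E-n>\dim E_Z$, this subspace meets any prescribed dense open subset of $E$.*

**Proof of Lemma 2.2.** Each general point lowers the dimension until only $E_Z$ remains. For the second claim, map $Z$ to projective space by $E/E_Z$. A general hyperplane is spanned by its points on the image. So a general element of $E$ vanishes at $n$ points that impose independent conditions, and it deforms with these points. ∎

### 2.3. Degenerations

Consider forms $F=\sum_{\mu\in\mathcal A}x^\mu F_\mu(y)$, where $\mathcal A\subset\mathbb Z^n$ is finite and the $F_\mu$ are forms on $Y$. Fix weights $\omega:\mathcal A\to\mathbb Z$. A *cell* is an affinely independent set $\sigma$ of $n+1$ points which is the set of minimizers of $\omega(\mu)+\langle\xi,\mu\rangle$ for some $\xi\in\mathbb Z^n$.

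**Lemma 2.3.** *Choose $K$ triples $(\sigma,z,y)$, with $\sigma$ a cell, $z\in\mathbb C^\sigma\setminus\{0\}$ and $y\in Y$. For each of them impose*
$$F_\mu(y)=0\quad(\mu\in\sigma),\qquad \sum_{\mu\in\sigma}z_\mu\,dF_\mu(y)=0.\tag{2}$$
*The dimension of the solutions is an upper bound for that of the forms singular at $K$ points $(x,y)$ with the same $y$ and general $x$.*

**Proof of Lemma 2.3.** Replace $F_\mu$ by $s^{\omega(\mu)}F_\mu$ and $x$ by $s^\xi x$, and let $s\to0$. The limiting condition is that $\sum_{\mu\in\sigma}x^\mu F_\mu$ be singular at $(x,y)$. By affine independence this is (2) with $z=(x^\mu)_\mu$, which is general up to scale. Now specialize $z$. ∎

For the quadratic monomials in $A$ variables, give weight $1$ to the squares and $0$ to the others. The *stars* $\{x_ix_j:1\le j\le A\}$ are then cells.

**Lemma 2.4.** *Let $Y=\mathbb P^{a-1}$, so that the $F_\mu$ are quadrics. Partition $\mathcal A$ into cycles of length at least two, each contained in a chosen cell. To each $\mu$ attach $\kappa_\mu$ triples using the cell of its cycle. Let $\kappa=\max\kappa_\mu$, and let $n_\mu$ be the number of triples whose cell contains $\mu$. If*
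$$n_\mu+\kappa(a-1)\le T_a\quad\text{for all }\mu,$$
*then the triples can be chosen so that the conditions (2) are independent, with $z$ supported on $\mu$ and its successor $\mu^+$.*

**Proof of Lemma 2.4.** For the triples attached to $\mu$, take general vectors $y_p$, with span $U_\mu$, and $z=e_\mu+s\lambda_pe_{\mu^+}$ with distinct $\lambda_p$. Viewing quadrics as symmetric bilinear forms, (2) gives $(F_\mu+s\lambda_pF_{\mu^+})(y_p,\cdot)=0$. By symmetry, $s(\lambda_p-\lambda_{p'})F_{\mu^+}(y_p,y_{p'})=0$. So for $s\ne0$ the quadric $F_{\mu^+}$ vanishes on $U_\mu$.

Add these equations and let $s\to0$. In the limit, $F_\mu$ has $U_\mu$ in its kernel. It vanishes on $U_{\mu^-}$, where $\mu^-$ is the predecessor of $\mu$, and at $n_\mu-\kappa_\mu-\kappa_{\mu^-}$ further general vectors. Since $\kappa\le a$,
$$T_{a-\kappa_\mu}-T_{\kappa_{\mu^-}}-(n_\mu-\kappa_\mu-\kappa_{\mu^-})\ \ge\ T_a-\kappa(a-1)-n_\mu\ \ge\ 0 .$$
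In particular $\kappa_\mu+\kappa_{\mu^-}\le a$, and the left side is the dimension of the space of such $F_\mu$. Its sum over $\mu$ is $\sum_\mu\big(T_a-\kappa_\mu(a-1)-n_\mu\big)$, which is the number of unknowns minus the number of conditions. ∎

With a single cycle we obtain:
$$\mathbb P^{a-1}\times\mathbb P^{B-1}_{\rm lin}\ \text{ is $k$-independent if }\ k+\lceil k/B\rceil(a-1)\le T_a.\tag{3}$$
Here the points attached to $\mu=1,\dots,B-2$ lie in the hyperplane $z_B=0$. For $B\ge4$ we can arrange that they are at least half of the points.

Now let $R=Y\times\mathbb P^{B-1}_{\rm lin}$, let $w$ be the last coordinate, and let $H=\{w=0\}$. We call $R$ *$(u,\varepsilon)$-independent* if singularity at $\varepsilon$ general points of $H$ and $u-\varepsilon$ general points of $R$ imposes independent conditions.

**Lemma 2.5.** *Let $k=\lceil u/B\rceil$, $k'=\lceil(u+B-1)/B\rceil$ and $\varepsilon\le u-k$.*

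*(i) If $Y$ is $k$-independent and $km+u\le M$, then $R$ is $(u,\varepsilon)$-independent.*

*(ii) Suppose that $Y$ is $k$-nodal and $k'$-independent, that $km+u<M$ and $k'm+u\le M$, and that $B-1\le m$. Then some form singular at the $u$ points has a node at one of those outside $H$.*

**Proof of Lemma 2.5.** Write $G=\sum_iz_iG_i(y)$. Put $k$ points over the vertex $e_B$, and at most $k'-1\le k$ over each other vertex. The latter points lie in $H$. Then $G_i$ must be singular at the points over $e_i$ and vanish at the others, which gives (i).

For (ii), fix one of the points $(y,e_B)$. By Lemma 2.2, $G_B$ can have a node at $y$. For $i<B$ there is room for one more singular point, so $dG_i(y)$ is arbitrary. The Hessian of $G$ is $\left(\begin{smallmatrix}\operatorname{Hess}G_B&C\\C^{\top}&0\end{smallmatrix}\right)$ with $C$ an arbitrary $m\times(B-1)$ matrix. It is nondegenerate for general $C$. ∎

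**Lemma 2.6.** *Let $Y=(2,a)$, $B\ge4$ and $D=a+B$. Suppose that $k_0\ge k_1\ge a$, that $k_0\ge D-2$, and that*
$$k_0+\lceil k_0/B\rceil(a-1)\le T_a,\qquad k_0(D-1)+\lceil k_1/2\rceil\le BT_a,\qquad k_1(D-1)+2k_0\le BT_a .$$
*Then $R$ is $(u,\varepsilon)$-independent for $u\le2k_0+k_1$ and $\varepsilon\le\min(u,D-2)$.*

**Proof of Lemma 2.6.** Write the forms as $F_0+xF_1+x^2F_2$, with $F_i$ on $\mathbb P^{a-1}\times\mathbb P^{B-1}_{\rm lin}$, and apply Lemma 2.3 with the two stars. Take $k_0$ triples with $z=e_0$ and $k_0$ with $z=e_2$. Take $k_1$ with $z=e_1$, shared evenly between the stars. Choose the $\varepsilon$ points of $H$ among the first $2k_0$, as allowed by the remark after (3).

Each of $F_0,F_2$ must be singular at $k_0$ points and vanish at no more than $\lceil k_1/2\rceil$ general points. These conditions are independent. The form $F_1$ must be singular at $k_1$ general points and vanish at $2k_0$ others, some in $H$. Since $k_1\ge a$, no nonzero form singular at the $k_1$ points is divisible by $w$. So these conditions are independent too, by Lemma 2.2. ∎

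### 2.4. Adding one allele

Let $X=Y\times\mathbb P^{B-1}$, so that $D=m+B$ and $N=MT_B$. The hypersurface $H=\{w=0\}$ is the format with one allele fewer, or $Y$ itself if $B=2$. It has $N_H=MT_{B-1}$ independent forms. Write
$$K=q+u,\qquad u=\varepsilon+t,\qquad r=N-KD,\qquad r_0=N_H-q(D-1)-\varepsilon .$$

**Proposition 2.1.** *Suppose that $H$ is $q$-independent, $r_0\ge0$, $R$ is $(u,\varepsilon)$-independent, and $h_Y(t)=0$.*

*(i) Then $h_X(K)\le\max(r,r_0)$.*

*(ii) If $r>r_0$ and the conclusion of Lemma 2.5(ii) holds, then $X$ is $K$-nodal.*

*(iii) If $r\ge r_0\ge1$, $H$ is $q$-nodal and $2u<\min(M,K)$, then $X$ is $K$-nodal.*

**Proof of Proposition 2.1.** Write $F=s^3F_0+wG$ with $G=F_1+wF_2$, where the $F_i$ do not involve $w$. Take $q$ general points $p_i$ of $H$ and $t$ general points of $X$. Take $\varepsilon$ more points $(z_j,w=s^2)$ with $z_j$ general in $H$. At the latter, use the equations
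$$F-w\,\partial_wF=0,\qquad \partial_wF=0,\qquad \partial_zF=0 .$$
After division by powers of $s$, the system at $s=0$ splits into two:

- $F_0$ is singular at the $p_i$ and vanishes at the $z_j$;
- $G$ is singular at the $t$ points, $G|_H$ is singular at the $z_j$, and $G$ vanishes at the $p_i$.

The first system has dimension $r_0$. Before the $p_i$ are imposed, the second has dimension $r-r_0+q$. It contains no nonzero form $wF_2$, because $h_Y(t)=0$. Lemma 2.2 now gives (i).

When $r\ge r_0$ the limiting equations are independent, so their solutions deform. In case (ii), Lemma 2.2 provides a solution $wG$ with a node at one of the $t$ points, and the node persists.

In case (iii), Lemma 2.2 provides a solution whose $F_0$ has nodes at the $p_i$. For small $s\ne0$ we obtain a point of $\mathcal I$ whose form, restricted to $H$, has nodes at the $p_i$. So the general Hessian has corank at most one. Suppose that $X$ is not $K$-nodal. The corank is then exactly one at each point. Take a general $(x,F)\in\mathcal I$ close to the point just constructed.

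The projection $(x,F)\mapsto F$ has constant rank near $(x,F)$. The kernel of its differential is the sum of the kernels of the Hessians. The image is
$$E=\{F':\ F'(x_i)=0\text{ and }dF'(x_i)\text{ vanishes on }\ker\operatorname{Hess}_{x_i}F,\ \text{for all }i\}.$$
By the constant rank theorem, $F$ is singular along an irreducible curve $\Gamma_i$ through each $x_i$, and $E$ does not change when the $x_i$ move along these curves. Thus $E$ vanishes on $\Gamma=\bigcup\Gamma_i$, and
$$\Gamma\text{ imposes at most }2K\text{ conditions on forms.}\tag{4}$$

Near $p_i$, the equations $\partial_zF=0$ define a disc transverse to $H$ that contains all nearby singular points of $F$. This disc lies in $\Gamma_i$, and it meets $H$ at a point $p_i'$ close to $p_i$.

Let $F_0'+wF_1'+w^2F_2'$ vanish on $\Gamma$. Then $F_0'$ vanishes at the $p_i'$. If $F_0'=0$, then $F_1'$ vanishes there. If also $F_1'=0$, then $F_2'$ vanishes at $K$ general points of $Y$. Since $q\le N_H/(D-1)\le M(B-1)$, it follows that
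$$\Gamma\text{ imposes at least }2q+\min(M,K)\text{ conditions on forms.}\tag{5}$$
This contradicts (4). ∎

### 2.5. Two loci

One simple source of nodes is the following:
$$\text{a $k$-independent format of dimension $m$ is $k$-nodal if }k\le\textstyle\prod_lA_l-m.\tag{6}$$
Indeed, the differentials of the multilinear forms through the $k$ points then span the cotangent space at one of them. A suitable sum of their squares has a node there.

**Lemma 2.7.** *Let $Y=(A,a)$ with $2\le A\le a$.*

*(a) We have $h_Y(a\lceil T_A/2\rceil)=0$.*

*(b) If $A=2$, then $Y$ is $a$-nodal.*

*(c) If $A=3$, then $Y$ is $(3a-3)$-independent and $(3a-4)$-nodal.*

*(d) If $A\ge4$, then $Y$ is $k$-independent for $k<M/(m+\frac{11}2)+\frac54$.*

**Proof of Lemma 2.7.** (a) Write $F=\sum F_{ij}(x)v_iv_j$, and put $\lceil T_A/2\rceil\ge A$ general points over each vertex of $\mathbb P^{a-1}$. Each quadric $F_{ii}$ is singular at $A$ general points. Each other $F_{ij}$ vanishes at $T_A$ general points. So $F=0$.

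(b) Put one point over each vertex, with distinct $x$. The conditions are independent, and (6) applies.

(c) We use induction on $a$. Apply Proposition 2.1 to $\mathbb P^2\times\mathbb P^{a-1}$ with $B=a$, $\varepsilon=0$ and $t=3$, using Lemma 2.5(i) with $k=1$. For $K=3a-3$ we have $r=r_0=6$. Independence follows, starting from the format $(2,3)$ in (b).

For $K=3a-4$, the case $a=3$ is given by (6). Let $a\ge4$, and suppose that the format is not $K$-nodal. Here $r=r_0+1=a+8$, and the proof of (iii) applies, with equality between (4) and (5). By (R1), any point of $\Gamma\cap H$ other than the $p_i'$ would raise (5) by one. So there is no such point.

By symmetry, no $\Gamma_i$ is contracted in $\mathbb P^{a-1}$, and the $\Gamma_i$ are either all distinct or all equal. The curve $\Gamma_K$ meets $H$, necessarily at some $p_i'$, and so it equals $\Gamma_i$. Hence $\Gamma$ is irreducible.

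In the Segre embedding $\Gamma$ spans at least a $\mathbb P^{K-1}$. By (R2) and (4), its degree is at most $K$. It meets $H$ in $K-3$ points, so its projection to $\mathbb P^2$ has degree at most $3$. For $a\ge5$ this is impossible, since the projection contains $K\ge11$ general points.

For $a=4$, the squares of the four bilinear forms through the eight points belong to $E$. These forms cut a general curve section of $\mathbb P^2\times\mathbb P^3$, which must then equal $\Gamma$. But that curve has degree $10>K$.

(d) If $Y$ is not $k$-independent, (R3) gives $M\le(k-1)(m+1)+m(m+1)/2$. So the claim holds whenever
$$18M=9T_A\,a(a+1)\ \ge\ P(a):=(2m+1)(m+1)(m+\tfrac{11}2),\qquad m=A+a-2 .$$
The function $P(a)/(a(a+1))$ is convex for $a>0$. Indeed, it is an affine function plus $\frac{P(0)-P(-1)}a+\frac{P(-1)}{a(a+1)}$.

The inequality holds at $a=A$, where $P\le4(4A-3)(A+1)^2$. It also holds at $m=3T_A\ge30$. There $a\ge14m/15$, so the left side exceeds $2.6m^3$, while $P<2.5m^3$. This settles $m\le3T_A$.

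Let $m>3T_A$. Orient the complete graph on $A$ vertices with all out-degrees between $1$ and $A/2$. In the $i$-th star take the cycle formed by $x_i^2$ and the $x_ix_j$ with $i\to j$. Put $\kappa_\mu=\kappa=\lfloor(a-A)/2\rfloor$. Then $n_\mu\le(A+2)\kappa$, and Lemmas 2.3 and 2.4 show that $Y$ is $T_A\kappa$-independent.

With $c=A+\frac72$ we have $c(c-1)\le1.45(3T_A+\frac{13}2)\le1.45(a+c)$. Therefore
$$\frac M{m+\frac{11}2}=\frac{T_A}2\Big(a+1-c+\frac{c(c-1)}{a+c}\Big)\le T_A\Big(\frac{a-A-1}2-\frac1{40}\Big)\le T_A\kappa-\frac14 ,$$
so that $k\le T_A\kappa$. ∎

## 3. Identifiability

**Theorem 3.1.** *Let $|S|\ge3$. For every $K\ge1$,*
$$\dim\mathcal M_{(K,S)}=\min(KD,N)-1,$$
*except for the format $(2,2,2)$ with $K=7$, the format $(2,2,3)$ with $K=11$, and the format $(2,2,4)$ with $K=15$. In these three cases the dimension is $N-2$.*

**Theorem 3.2.** *If $|S|\ge4$, the model $\mathcal M_{(K,S)}$ is generically identifiable for every $K<K(S)$. The same holds for $|S|=3$, unless the format is $(2,2,2)$ or $(2,2,a)$ with $a\ge5$. For those formats it holds for every $K\le K(S)-1$. The model is never generically identifiable for $K>K(S)$.*

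**Proof of Theorems 3.1 and 3.2.** The last assertion is the parameter count. Let $K^+=\lceil N/D\rceil$. We prove the following two statements by induction on $D$.

- **(I)** $h_X(K)=\max(N-KD,0)$, except in the three listed cases, where $h_X(K)=1$.
- **(II)** $X$ is $(K^+-1)$-nodal, unless its format is $(2,2,2)$ or $(2,2,a)$ with $a\ge5$.

The theorems then follow from (1), Lemma 2.1 and (R4). Outside the exceptional formats, it is enough to prove (I) for $K=\lfloor N/D\rfloor$ and $K=K^+$.

**• Case 1: the formats $(2,2,a)$.** We prove (I), and a weaker form of (II).

A form on $\mathbb P^{a-1}\times\mathbb P^1_{\rm lin}$ that is singular at $a$ general points is zero. To see this, place the points over the $a$ vertices, with distinct second coordinates. Consequently, $a-1$ points leave a space of dimension $a+1$.

Index the monomials of the first two loci by $\{-1,0,1\}^2$. Give weight $0$ to the centre, $2$ to the midpoints of the sides, $5$ to $(-1,-1)$, and $3$ to the other corners. The following sets are cells:
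$$\{(0,1),(1,1),(0,0)\},\quad\{(1,0),(1,-1),(0,0)\},\quad\{(0,-1),(-1,-1),(-1,0)\},\quad\{(0,0),(-1,0),(-1,1)\}.$$
Put $a$ triples in each of the first three cells, with $z$ general on the first two vertices. This forces the six corresponding quadrics to vanish. Put $k=K-3a$ general triples in the last cell, and call its quadrics $Q_1,Q_2,Q_3$ in the order listed.

What remains is a form $(Q_1,Q_2,Q_3)$ on $\mathbb P^{a-1}\times\mathbb P^2_{\rm lin}$, singular at $k$ general points. In addition, $Q_1$ vanishes at $2a$ general points and $Q_2$ at $a$ others.

By (3), the $k$ singular points are independent if $k\le3\lfloor(a-1)/2\rfloor$, and trivially if $k=1$. This covers $k=a-1$. For $a\ge4$ it covers every $K\le K^+$, since $N/D-3a=\frac{3a(a-1)}{2(a+2)}\le\frac32(a-2)$. The $k$ points thus leave a space of dimension $N-KD+3a$.

If $k\ge a$, no nonzero element of this space has $Q_1=0$ or $Q_2=0$. Lemma 2.2 gives $h_X(K)\le\max(N-KD,0)$.

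If $k=a-1$, the subspaces $Q_1=0$ and $Q_2=0$ have dimension $a+1$ and meet in dimension one. Here $N-KD=(a-1)(a-4)/2\ge-1$. Imposing the conditions on $Q_2$ first, we obtain
$$h_X(4a-1)\le\max\big((a-1)(a-4)/2,\ 1\big).$$

For $a\ge5$ we have $\lfloor N/D\rfloor\ge4a-1$, so (I) is proved. For $a\le4$, the square of a trilinear form shows that $h_X(4a-1)=1$, and hence $h_X(4a)=0$. Moreover $X$ is $(4a-2)$-independent. Otherwise (R3) would give $h_X(4a-1)\ge N-(4a-1)D+3\ge2$.

Finally, for $a\ge3$,
$$(2,2,a)\ \text{ is $k$-nodal for }\ k\le3a-4+3\lfloor(a-1)/2\rfloor .\tag{7}$$
To prove this, index the monomials by $(i,j)\in\{0,1,2\}^2$. Multiply the coefficient of $x^iy^j$ by $s^3$, $s$ or $1$, according as $i+j$ is $0$, $1$ or at least $2$. Keep $3a-4$ points fixed and move the others to $(s^2x,s^2y)$. In the limit, the monomials with $i+j\ge2$ give the system of the format $(3,a)$. The others give that of $\mathbb P^{a-1}\times\mathbb P^2_{\rm lin}$. Lemma 2.7(c) and (3) conclude.

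**• Case 2: small formats.** Apply Proposition 2.1 and Lemma 2.5 with the data of Table 1. In each row, Lemma 2.7, Case 1 and (6) show that $h_Y(t)=0$ and that $Y$ is $\bar k$-nodal. Also $\bar km+u<M$ and $k\le\bar k$.

For starred $K$ we have $r>r_0$, $k'\le\bar k$ and $B-1\le m$, so $X$ is $K$-nodal. For unstarred $K$ we have $r\le r_0=0$, so $h_X(K)=0$.

| $X$ | $Y$ | $M,\ m$ | $K$ | $q$ | $\varepsilon$ | $u$ | $\bar k$ |
|---|---|---|---|---|---|---|---|
| (2,2,3) | (2,2) | 9, 2 | 10\* | 6 | 0 | 4 | 2 |
| (2,3,3) | (2,3) | 18, 3 | 17\* | 10 | 0 | 7 | 3 |
| (2,3,4) | (2,3) | 18, 3 | 25\*, 26 | 18 | 0 | 7, 8 | 3 |
| (2,3,7) | (2,3) | 18, 3 | 51 | 42 | 0 | 9 | 2 |
| (2,4,4) | (2,4) | 30, 4 | 37\*, 38 | 25 | 4, 5 | 12, 13 | 4 |
| (2,4,5) | (2,5) | 45, 5 | 49\*, 50 | 33 | 6 | 16, 17 | 5 |
| (2,5,5) | (2,5) | 45, 5 | 67\*, 68 | 50 | 0 | 17, 18 | 5 |
| (3,3,3) | (3,3) | 36, 4 | 30\*, 31 | 18 | 0 | 12, 13 | 5 |
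| (2,2,2,3) | (2,2,2) | 27, 3 | 26\*, 27 | 16 | 1 | 10, 11 | 4 |
| (2,2,2,4) | (2,2,2) | 27, 3 | 38\*, 39 | 27 | 0 | 11, 12 | 4 |

*Table 1: Parameters of the induction step for small formats.*

Three small formats need a further argument.

*The format $(2,2,4)$.* It is $14$-nodal by Proposition 2.1(iii), with $Y=(2,2)$, $q=10$, $\varepsilon=0$ and $t=4$.

*The format $(2,3,3)$, with $K=18$.* Use Lemma 2.3 with $Y=(2,3)$. Put six triples in the $i$-th star, with $z$ general on $x_i^2$ and $x_ix_{i+1}$, indices being taken modulo $3$. By Lemma 2.5(i), the pair $(F_{ii},F_{i,i+1})$ lies in a space of dimension $6$. This space has no nonzero element with $F_{i,i+1}=0$, because $h_Y(6)=0$. The six triples of the next star therefore force the pair to vanish. Hence $h_X(18)=0$.

*The format $(2,2,2,2)$.* Take $Y=(2,2,2)$, $q=6$, $\varepsilon=2$ and $t=8$. Then $r=r_0=1$, and Lemma 2.5(i) applies with $k=5$. So $h_X(16)=1$ and $h_X(17)=0$.

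The six points $p_i$ are general points of the elliptic curve $C\subset H$ cut by a general pencil of trilinear forms. Let $F_0+wF_1+w^2F_2$ be the form singular at the $p_i$ and at ten general points. As $h_Y(6)=3$, the form $F_0$ is quadratic in the pencil. In the limit it equals $\xi_1\xi_2$, where $\xi_j$ is the member of the pencil through $z_j$. So the kernel of its Hessian at $p_i$ is the tangent line of $C$.

It follows that $F$ has a node at $p_i$ if $F_1|_C$ has a simple zero there. Since the $p_i$ are general, no form cuts the divisor $2\sum p_i$ on $C$. Thus $X$ is $16$-nodal unless $F_1$ vanishes on $C$, that is, unless $F_1=\xi_1\eta_1+\xi_2\eta_2$ with $\eta_1,\eta_2$ trilinear.

No nonzero form of this shape is singular at ten general points. To see this, degenerate as in Proposition 2.1, but put the point over $z_1$ at $w=s^3$. Its conditions become $F_0=F_1=dF_0+dF_1=0$ at $z_1$. We get $F_0=c\,\xi_1\xi_2$.

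The possible $F_1$ form a space of dimension $15$. At $z_1$ we need $\eta_2=0$ and $d\eta_2\in\mathbb C\,d\xi_1$, which is three conditions. Singularity at $z_2$ prescribes the value and the differential of $\eta_1$, which is four more. The eight general points then force $F_1=0$. Hence $c=0$, and $F_2=0$ because $h_Y(8)=0$.

**• Case 3: the formats $(2,3,a)$ with $a\ge5$.** Take $Y=(3,a)$, $B=2$, $q=3a-3$ and $\varepsilon=6$, so that $r_0=0$. With $j=\lceil54/(a+3)\rceil$ we have $K^+=9(a-2)+j$. For $K\ge K^+-1$ we get $t\ge6a-22+j\ge3a$, so $h_Y(t)=0$.

For $K=K^+$ we have $u=6a-15+j$ and $k=3a-e$, where $e=\lfloor(15-j)/2\rfloor\ge4$. The condition $km+u\le M$ reads $u\le e(a+1)$.

- For $a=5$ and $a=6$ it reads $22\le24$ and $27\le28$.
- For $8\le a\le14$ it holds because $j\le5$ and $e\ge5$.
- For $a\ge15$ it holds because $j\le3$ and $e\ge6$.
- For $a=7$ it fails by one, and $K^+=51$ is in Table 1.

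For $K=K^+-1$, the number $u$ is smaller by one and $k'=3a-e$. Hence $k'm+u\le M$. The inequality is strict unless $a=7$, and there $k<k'$. Lemmas 2.5(ii) and 2.7(c) apply, and Proposition 2.1 gives (I) and (II).

**The standard step.** In the remaining cases we take $q=\lfloor N_H/(D-1)\rfloor$ and choose $\varepsilon\le D-2$ so that $r_0=0$. Put $u^+=K^+-q$ and
$$u_0=\frac ND-\frac{N_H}{D-1}=\frac{MB(2m+B-1)}{2D(D-1)}\le\frac{MB}{m+(3B-1)/2},\tag{8}$$
$$\Delta=\frac{N_H}{D-1}-u_0=\frac{MB\big((B-3)D+B+1\big)}{2D(D-1)} .$$
For $K=\lfloor N/D\rfloor$ and $K=K^+$ we have $u_0-1<u\le u^+<u_0+2$. We also have
$$uD=BM-q+\varepsilon-r\le BM-q+2D-3.\tag{9}$$
Let $\rho$ be an integer with $h_Y(\rho)=0$. Statement (I) follows from Proposition 2.1(i) under two conditions:

- **(C1)** $u_0\ge\rho+D-2$;
- **(C2)** $q\ge(B+1)m+2B-3$, and $Y$ is $\lceil u^+/B\rceil$-independent.

Indeed, (C1) gives $t\ge\rho$. By (9), condition (C2) gives $B(km+u)\le uD+(B-1)m\le BM$. Since also $k\le\rho\le t$, Lemma 2.5(i) applies. Where Lemma 2.6 applies with $2k_0+k_1\ge u^+$, it replaces (C2).

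For a format $(A,B,a)$ with $A\le B\le a$, we take $Y=(A,a)$ and $\rho=a\lceil T_A/2\rceil$. Then
$$\frac{u_0}a=\frac{T_A}4\cdot\frac{B(a+1)}D\cdot\Big(2-\frac{B-1}{D-1}\Big).\tag{10}$$
The last two factors increase with $a$, and the last exceeds $3/2$.

**• Case 4: the formats $(2,B,a)$ with $B\ge4$ and $a\ge6$.** By (10), $u_0/a\ge7/2$ for $B=4,5$, and $u_0/a>9(B+1)/16$ for $B\ge6$. So $u_0\ge3a+B-2$, which is (C1).

*Suppose $a<2B$.* We check (C2). Its first part reads
$$\tfrac34B(B-1)a(a+1)\ge(D-1)\big((B+1)a+2B-3\big).$$
For $B=4$ this is $9a\ge5(a+3)$. For $B\ge5$ the right side is at most $2(B+2)a(a+1)$, which suffices.

Next, $Ba(3B-4-a)\ge2a+3B-1$. This is clear if $3B-4-a\ge2$, and the only other possibility is $(B,a)=(4,7)$, where it reads $28\ge25$. By (8) we obtain $u_0\le Ba-1$. So $\lceil u^+/B\rceil\le a$, and Lemma 2.7(b) applies.

*Suppose $a\ge2B$ and $B\ge5$.* Use Lemma 2.6 with $k_0=\lceil u^+/3\rceil$ and $k_1=u^+-2k_0$. By (10), $k_0\ge5Ba/18\ge D-2$, and so $k_1\ge k_0-2\ge a$. By (9), the first inequality of the lemma follows from the first condition below, and the other two follow from the second:
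$$K^+\ge(3B+1)a+B-2,\qquad q-u^+\ge4D-7 .$$
The second condition holds as soon as $\Delta\ge4D-5$.

For $B\ge6$, the bound $D\le3a/2$ gives $K^+\ge T_B(a+1)$ and $\Delta\ge B(B-3)D/3$, which suffices. For $B=5$ and $a\ge10$, we have $K^+\ge\frac{45a(a+1)}{2(a+5)}\ge16a+3$ and $\Delta\ge7a\ge4D-5$.

*Suppose $a\ge8$ and $B=4$.* Here
$$u^+=6a-27+\Big\lceil\frac{180}{a+4}\Big\rceil-\Big\lfloor\frac{54}{a+3}\Big\rfloor .$$
Lemma 2.6 applies with the following values.

| $a$ | 8 | 9 | 10 to 13 | at least 14 |
|---|---|---|---|---|
| bound on $u^+$ | 32 | 37 | $6a-18$ | $6a-20$ |
| $(k_0,k_1)$ | (11, 10) | (13, 11) | $(2a-6,\ 2a-6)$ | $(2a-6,\ 2a-8)$ |

**• Case 5: the formats $(A,B,a)$ with $A\ge3$ and $a\ge4$.** Condition (C1) reads $u_0/a\ge\lceil T_A/2\rceil+(D-2)/a$. It follows from (10):

- if $A=B=3$, then $u_0/a>4.8$, and $4.5$ is enough;
- if $A=3$ and $B\ge4$, then $u_0/a>5$, and $5$ is enough;
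- if $A\ge4$, then $u_0/a>3T_A/4$, while $7$ is enough for $A=4$ and $(T_A+1)/2+3$ is enough for $A\ge5$.

For $A=B=3$, the first part of (C2) reads $9a(a+1)\ge(a+3)(4a+7)$, which holds.

For $B\ge4$ we use the following observation. Raising a number of alleles from $c$ to $c+1$ multiplies $M$ by $1+2/c$, and
$$1+2/c>(1+1/m)^2\quad\text{whenever }m\ge c+1.\tag{11}$$
Starting from $Y=(3,4)$, we get $M\ge2.4\,m^2$. Hence
$$N_H\ge1.2\,B(B-1)m^2\ge2(B+3)m^2\ge(D-1)\big((B+1)m+2B-3\big).$$

Finally, $\lceil u^+/B\rceil<u_0/B+1+1/B$. For $A=3$, (8) bounds this by $\frac{3a(a+1)}{a+5}+\frac43<3a-3$. For $A\ge4$ it bounds it by $M/(m+\frac{11}2)+\frac54$. Lemma 2.7(c) and (d) complete (C2).

**Statement (II) in Cases 4 and 5.** Take $K=K^+-1$ and $q=\lceil N_H/(D-1)\rceil-1$, and choose $\varepsilon\le D-2$ so that $r_0=1$. Then $|u-u_0|<1$ and $u\le u^+$. As before, $t\ge\rho$ and $R$ is $(u,\varepsilon)$-independent. The format $H$ has at most one biallelic locus, so it is $q$-nodal by induction.

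Since $m\ge B\ge3$, (8) gives $u<3M/7+1\le M/2$. Since $3M\ge D^2$, we have $\Delta\ge6M/(D(D-1))\ge2$, and so $q-u>\Delta-2\ge0$. Thus $2u<\min(M,K)$, and Proposition 2.1(iii) applies.

**• Case 6: four or more loci.** Let $B=A_1$ and $Y=(A_2,\dots,A_L)$. By Case 2 we may assume that $Y$ is not $(2,2,a)$ with $a\le4$. So $m\ge4$, and by induction we can take $\rho=\lceil M/(m+1)\rceil$. Moreover,
$$M\ge(m+1)(3m+1).$$
This holds for $(2,2,5)$, $(2,3,3)$ and $(2,2,2,2)$. By (11) it is preserved when an allele or a locus is added.

If $B=2$, then $q\ge3m+1$, and $u_0-\frac M{m+1}=\frac{M(m-1)}{(m+1)(m+2)}\ge D$.

If $B\ge3$, then $m\ge3(B-1)\ge6$. This gives $N_H/(D-1)\ge\frac98B(B-1)m$, so $q\ge2Bm$. It also gives $u_0\ge\frac{21M}{8(m+3)}\ge\frac{2M}{m+1}$.

In both cases,
$$u_0\ge\frac M{m+1}+D,\qquad q\ge(B+1)m+2B-3,\qquad q\ge(2B-1)m+B-2 .$$
The first inequality gives (C1). The second gives $km+u\le M$, so $Y$ is $k$-independent by induction and (C2) holds. This proves (I).

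For (II), take $K=K^+-1$ with the same $q$ and $\varepsilon$. Then $u\ge u_0-1$, so $t\ge\rho$ still holds. Since $r\ge1$, (9) and the third inequality give
$$B(k'm+u)\le uD+2(B-1)m<BM .$$
So Lemma 2.5(ii) and Proposition 2.1(ii) apply, provided $Y$ is $k$-nodal. This is true by induction, unless $Y=(2,2,a)$ with $a\ge5$. In that case $B=2$ and
$$u<u_0+1<9a-\tfrac{43}2+\tfrac{72}{a+3}.$$
Hence $u\le9a-14$ for $a\ge6$, and $u\le32$ for $a=5$. So $k=\lceil u/2\rceil$ lies in the range of (7). ∎

## 4. Consistency

The theorem of [17] concerns the smallest model that contains the true distribution. Theorem 3.2 turns it into a statement about the populations that generated the data.

**Proposition 4.1.** *Let $2\le K\le K_{\max}$, and let $(K,S)$ be identifiable by Theorem 3.2. For almost every $\theta_0\in\Theta_{(K,S)}$, the model maximizing the BIC is $(K,S)$ with probability tending to one. The maximum likelihood estimator in the selected model converges in probability to $\theta_0$, up to label swapping.*

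**Proof of Proposition 4.1.** Take $\theta_0$ identifiable, with positive entries, and with allele frequencies that differ between populations at each locus of $S$. Suppose that its distribution $P_0$ lies in $\mathcal M_{(K',S')}$. By [17, Lemma 2.2] it lies in $\mathcal M_{(K\wedge K',\,S\cap S')}$. Uniqueness of $\theta_0$ then forces $K'\ge K$ and $S'\supseteq S$. So $(K,S)$ is the smallest model containing $P_0$, and [17, Theorem 3.1] shows that the BIC selects it.

The fitted distribution has likelihood at least that of $P_0$, so it converges to $P_0$. The closed parameter space is compact, and only the relabellings of $\theta_0$ have distribution $P_0$. The estimator therefore converges to $\theta_0$ up to relabelling. ∎

## 5. Numerical examples

Table 2 compares Theorem 3.2 with the tripartition condition of [5] quoted in [17]. For $L\ge4$ biallelic loci, every $K<3^L/(L+1)$ is identifiable.

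| Loci in $S$ | Largest $K$ in the condition of [5] | Largest identifiable $K$ |
|---|---|---|
| 4 biallelic | 4 | 16 |
| 6 biallelic | 12 | 104 |
| 10 biallelic | 84 | 5368 |
| 3 with 10 alleles | 81 | 5941 |

*Table 2: Number of generically identifiable populations.*

## 6. Discussion

The bound that delimits the competing models in [17] is the right one. With four or more clustering loci, every model strictly below it is generically identifiable, and no model above it is. By Theorem 3.1, the parameter count used in the BIC penalty is the true dimension of every model with $|S|\ge3$ and $K<K(S)$.

Some boundary questions are not settled here. When $K=K(S)$ is an integer, Theorem 3.1 gives finitely many solutions, except for the format $(2,2,4)$, but it does not count them. For the formats $(2,2,a)$ with $a\ge5$, uniqueness remains open at the one possible value $K(S)-1<K<K(S)$. For $(2,2,2)$ that value is $K=6$, where there are two complex solutions [15]. For two loci we have only the partial results of Lemma 2.7.
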